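# The Price of Discontinuity in Semiparametric Models: Minimax Rates and Bandwidth-Free Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a parameter $\theta_0=\mathbb E[g(z,\gamma_0(x))]$ can be estimated when $\gamma_0$ is a regression on $d$ covariates and $g$ is discontinuous in $\gamma_0$, as in a hit rate. Let $\gamma_0$ have Hölder smoothness $s$. Let the derivative of the unknown projection $\mathbb E[g(z,u)\mid x]$ have smoothness $b$ in $u$ and, without loss of generality, smoothness $t\le bs$ in $x$. We find the minimax exponent for all $(s,t,b,d)$ when the covariate density is known or sufficiently smooth. With no smoothness of that density, root-$n$ estimation is possible if $d<\min\{4s,\,2bs,\,2s+2t-t/b\}$, and impossible in general if the inequality is reversed. The term $t/b$ is caused by the discontinuity. One analytically bias-corrected estimator, which involves no bandwidth selection, gives efficient and uniformly valid inference under this condition.

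## 1 Introduction

Two lines of research ask how imprecise the first step of a semiparametric estimator can be before root-$n$ inference is lost. The first studies general two-step estimators. Its classical results require a faster-than-$n^{1/4}$ first step (Andrews, 1994; Newey, 1994; see also Chernozhukov et al., 2022), and they extend to discontinuous moment functions with smooth expectations (Chen, Linton and van Keilegom, 2003). Resampling weakens the requirement to $n^{1/6}$, provided that the smoothing bias is small enough (Cattaneo, Crump and Jansson, 2013; Cattaneo and Jansson, 2018; Choi and Yang, 2019). The second line finds the limits that apply to every estimator (Bickel and Ritov, 1988; Birgé and Massart, 1995; Robins et al., 2008, 2009) and develops higher-order corrections (Liu et al., 2017; Newey and Robins, 2018; Bonhomme et al., 2026; Chang and Kuchibhotla, 2026). These corrections differentiate a known moment function or functional.

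Discontinuous moment functions fall between the two lines. Their own derivatives carry no information, and the derivatives of their projections are additional unknown functions. For this reason, Choi and Yang (2019, Section 3.3) leave analytical bias correction in the discontinuous case as an open problem. Behind it lies a more basic question. Once its projection is smooth, is a discontinuous moment function as good as a smooth one?

This paper shows that it is not, and measures the difference. Our first main result is that the minimax rate is $n^{-\rho+o(1)}$, where

$$
\rho=\min\left\{\frac12,\ \ \frac{4s}{4s+d},\ \ \frac{(b+1)s}{2s+d},\ \ \frac{2(s+t)}{2(s+t)+d+t/b}\right\}. \tag{1.1}
$$

The upper bound covers a general class of discontinuous moment functions with vector-valued first steps. The lower bound already holds for a hit rate with uniform covariates.

The second term in (1.1) is the familiar exponent for quadratic functionals. The third reflects the finite smoothness of the projection, through the mechanism that Lepski, Nemirovski and Spokoiny (1999) found for $L_r$ norms. The fourth is, to our knowledge, new. It is the exponent of Robins et al. (2009) for bilinear functionals, with the dimension $d$ increased to $d+t/b$. When $t=b$, the discontinuity costs exactly one dimension in this term.

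The second main result is an analytical bias correction for discontinuous moment functions. We split $g$ into frequency bands in its nuisance argument, and give each band its own first steps. The bandwidths depend only on the band and the sample size. The resulting estimator is asymptotically normal and efficient whenever the last three terms of (1.1) exceed $1/2$, and it needs no smoothness of the covariate density. For $b\ge2$ and $t$ large enough, it only requires $s>d/4$. By comparison, a faster-than-$n^{1/4}$ first step requires $s>d/2$, and the bandwidth conditions of Choi and Yang (2019) require $s>3d/8$ when the smoothing bias has order $h^s$.

Several tools come from earlier work. Taylor corrections built from independent copies follow Koltchinskii and Li (2023), and fitting two nuisance functions on separate samples follows Newey and Robins (2018). The truncation of multilinear forms goes back to Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Fourier approximation of a nonsmooth integrand and moment-matching priors appear in Lepski et al. (1999), and correlated perturbations in Robins et al. (2009). Spending a different precision on each level of a telescoping sum is the idea of multilevel Monte Carlo (Giles, 2008).

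Section 2 presents the model and the minimax rate. Section 3 develops the inference procedure. Section 4 gives numerical examples, and Section 5 concludes. The proofs are in the appendix.

## 2 Semiparametric Estimation with Discontinuous Functionals

The letters $C$ and $c$ denote positive constants that can change between occurrences. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The Hölder norm $\|\cdot\|_{C^\beta}$ controls the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

### 2.1 Smooth projections

Let $z_1,\dots,z_n$ be i.i.d. copies of $z=(x,w,y)$, where $x\in[0,1]^d$, $w\in\mathbb R^q$, and $y$ is arbitrary. For a known measurable function $g(z,u)$, $u\in\mathbb R^q$, define

$$
\gamma_0(x)=\mathbb E[w\mid x],\qquad \theta_0=\mathbb E[g(z,\gamma_0(x))],\qquad G(x,u)=\mathbb E[g(z,u)\mid x].
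$$

We call $G$ the projection of $g$. The symbol $\nabla$ always refers to differentiation in $u$. Fix $s,t,b>0$, $\omega\in[0,1]$, and $M\ge1$.

**Assumption 1 (FS: First Step).** The density $f$ of $x$ satisfies $1/M\le f\le M$. Moreover, $\|w\|\le M$ and $\|\gamma_0\|_{C^s}\le M$.

**Assumption 2 (SP: Smooth Projection).** We have $|g|\le M$ and, for all $x,u,v$,

$$
\mathbb E\big[(g(z,u)-g(z,v))^2\mid x\big]\le M\|u-v\|^{2-\omega}, \tag{2.1}
$$

$$
\|\nabla G(x,\cdot)\|_{C^b}\le M,\qquad \|\nabla G(\cdot,u)\|_{C^t}\le M. \tag{2.2}
$$

Let $\mathcal P$ be the set of distributions satisfying both assumptions. The value $\omega=1$ allows jumps and is our main case. The value $\omega=0$ covers Lipschitz moment functions and serves as a benchmark.

**Example (Hit Rates).** Let $q=1$, $y\in\mathbb R$, and $g(z,u)=\mathbf 1(y\le u)$, so that $\theta_0=\mathbb P(y\le\gamma_0(x))$. Then $\nabla G(x,\cdot)$ is the conditional density of $y$. Condition (2.1) holds with $\omega=1$ when this density is bounded, and (2.2) specifies its smoothness in each argument. Partial moments such as $\mathbb E[y_2\mathbf 1(y_1\le\gamma_0(x))]$, with $y_2$ bounded, fit the assumptions in the same way.

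### 2.2 The optimal rate

Throughout, we assume $t\le bs$ and write $\tau=t/b\le s$. Remark 1 explains why this loses nothing. Let

$$
\rho_1=\frac{4s}{4s+d},\qquad \rho_2=\frac{(b+1)s}{2s+d},\qquad \rho_3=\frac{2(s+t)}{2(s+t)+d+\tau},
$$

so that $\rho=\min\{1/2,\rho_1,\rho_2,\rho_3\}$.

**Theorem 1 (Minimax exponent).** *Let $\omega=1$.*

*(i) Let $\beta>0$ satisfy $\beta/(2\beta+d)\ge\rho-s/(2s+d)$. For every $g$, there is an estimator $\tilde\theta_n$ such that*

$$
\mathbb E|\tilde\theta_n-\theta_0|\le Cn^{-\rho}(\log n)^C
$$

*for all $\mathbb P\in\mathcal P$ with $\|f\|_{C^\beta}\le M$. If $f$ is known, it need not be smooth.*

*(ii) Consider the hit rate, and let $M$ be sufficiently large. For every $\rho'>\rho$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde\theta_n}\ \sup_{\mathbb P\in\mathcal P:\,f\equiv1}\ \mathbb P\big(|\tilde\theta_n-\theta_0|\ge n^{-\rho'}\big)\ge\frac14,
$$

*where the infimum is over all estimators.*

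To see where $\tau$ comes from, perturb $\gamma_0$ by $\pm h^s$ and the conditional density of $y$ by $\pm h^t$ on cubes of side $h$. Correlation between the signs moves $\theta_0$ by an amount of order $h^{s+t}$. Because $g$ jumps, the density only needs to be perturbed near the threshold, and (2.2) allows a window as narrow as $h^\tau$. Only a fraction of order $h^\tau$ of the observations can then reveal that perturbation.

**Remark 1.** If $t>bs$, all our results hold with $t$ replaced by $bs$ in the formulas. The upper bounds follow from the inclusion of Hölder classes. At $t=bs$, the inequality $\rho_3<1/2$ makes the denominator of $\rho_3$ smaller than $2(d+s)$, so that $\rho_3>\rho_2$. Thus $\rho=\min\{1/2,\rho_1,\rho_2\}$. The lower bounds for these three exponents take $y$ independent of $x$, and hence apply to every $t$.

## 3 Bias-Robust Inference

The estimator behind Theorem 1 uses $(s,t,b)$ and some knowledge of $f$. This section removes both requirements in the root-$n$ region and provides confidence intervals.

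### 3.1 Multi-scale decomposition

Fix a real even function $\varphi$ on $\mathbb R^q$ whose Fourier transform is smooth, compactly supported, and equal to one near the origin. Let $\varphi_\delta=\delta^{-q}\varphi(\cdot/\delta)$ and $\delta_k=2^{-k}$. With convolution in $u$, define the bands

$$
g_0=g*\varphi,\qquad g_k=g*(\varphi_{\delta_k}-\varphi_{\delta_{k-1}})\quad(k\ge1).
$$

Each $g_k$ is known and infinitely differentiable in $u$. Let $G_k$ be its projection.

**Lemma 2.** *Under Assumption 2, for all $k,r\ge0$ and all $x,u$,*

$$
\|\nabla^rG_k(x,u)\|\le C^{r+1}\delta_k^{\,b+1-r},\qquad
\mathbb E\big[\|\nabla^rg_k(z,u)\|^2\mid x\big]^{1/2}\le C^{r+1}\delta_k^{\,1-\omega/2-r}, \tag{3.1}
$$

$$
\|\nabla^{r+1}G_k(\cdot,u)\|_{C^t}\le C^{r+1}\delta_k^{-r}. \tag{3.2}
$$

*The sum of bands $0,\dots,k$ approximates $G$ within $C\delta_k^{b+1}$ and $\nabla G$ within $C\delta_k^b$. It approximates $g$ within $C\delta_k^{1/2}$ in conditional $L^2$.*

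High bands are small but sharply curved, so they need a first step with little noise. Low bands are large but gently curved, so they need a first step with little bias. This suggests using different bandwidths for different bands.

### 3.2 Analytical bias correction

Fix an integer $D$. A *fit with bandwidth $h$*, where $1/h$ is an integer, is a least squares polynomial regression of degree $D$, run separately on each of the $h^{-d}$ cubes of side $h$. Put

$$
\ell=\log n,\qquad R=\lceil\ell\rceil,\qquad n_1=n/\ell^2,\qquad L=\ell^{10}.
$$

Let $K$ be the largest $k$ with $L\delta_k^{-2}\le n_1$. For $k\le K$, let $h_k$ and $h_k'$ be the smallest bandwidths such that

$$
n_1h_k^d\ge L\delta_k^{-2},\qquad n_1(h_k')^d\ge L\delta_k^{-\omega}. \tag{3.3}
$$

**Algorithm 1.**

(1) Reserve $\lceil2(R+3)n_1\rceil$ observations, and call the other $N=n-O(n/\ell)$ the main sample. From the reserve, take disjoint auxiliary samples numbered $0,\dots,R+2$, whose sizes are independent Poisson variables with mean $n_1$.

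(2) For each $k\le K$ and $0\le r\le R$, let $u_{k,r}(x)$ be the fit of $w$ with bandwidth $h_k$ in sample $r$. With bandwidth $h_k'$, let $\hat\gamma_k(x)$ be the fit of $w$ in sample $R+1$, and let $\hat a_k(x,u)$ be the fit of $\nabla g_k(z,u)$ in sample $R+2$.

(3) If $\delta_k<n^{-1/4}$, put $\Psi_k=g_k$. Otherwise, put

$$
\Psi_k(z,u)=g_k(z,u)+\nabla g_k(z,u)^\top\big(\hat\gamma_k(x)-u\big)+\hat a_k(x,u)^\top\big(w-\hat\gamma_k(x)\big).
$$

(4) For a smooth function $\Psi$ of $u$, define

$$
T_k\Psi=\sum_{r=0}^R\frac1{r!}\,\nabla^r\Psi(u_{k,0})\,[u_{k,1}-u_{k,0},\dots,u_{k,r}-u_{k,0}],
$$

with the fits evaluated at $x$. Let $\widehat\Psi(z)=\sum_{k=0}^KT_k\Psi_k(z,\cdot)$.

(5) Let $\hat\theta_n$ and $\hat\sigma_n^2$ be the mean and the variance of $\widehat\Psi(z_i)$ in the main sample.

If any step is undefined, for example because the reserve runs out, the output is set to zero. The probability of this event tends to zero. Step (3) reduces the smoothing bias, while Step (4) removes the nonlinear bias. Define

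$$
\psi(z)=g(z,\gamma_0(x))-\theta_0+\nabla G(x,\gamma_0(x))^\top(w-\gamma_0(x)),\qquad \sigma^2=\mathbb E[\psi^2].
$$

This is the efficient influence function in the nonparametric model (Newey, 1994).

**Theorem 3 (Bandwidth-free inference).** *Suppose that $s,t\le D+1$ and*

$$
d<\min\{4s,\ 2bs,\ 2s+2t-\omega\tau\}. \tag{3.4}
$$

*Then, uniformly over $\mathcal P$,*

$$
\hat\theta_n-\theta_0=\frac1n\sum_{i=1}^n\psi(z_i)+o_{\mathbb P}(n^{-1/2}),\qquad \hat\sigma_n^2=\sigma^2+o_{\mathbb P}(1).
$$

*Consequently, $\sqrt n(\hat\theta_n-\theta_0)/\hat\sigma_n$ converges in law to $\mathcal N(0,1)$, uniformly over distributions in $\mathcal P$ with $\sigma$ bounded away from zero.*

The algorithm does not use $s$, $t$, $b$ or $M$. The degree $D$ only caps the smoothness that it can exploit.

For $\omega=1$, condition (3.4) says exactly that $\rho_1,\rho_2,\rho_3>1/2$. By Theorem 1(ii), no estimator of the hit rate is uniformly root-$n$ consistent when (3.4) is strictly reversed. Algorithm 1 therefore covers the whole root-$n$ region, except possibly its boundary.

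**Remark 2.** The first two restrictions in (3.4) say that the best attainable first-step rate, $n^{s/(2s+d)}$, is faster than $n^{1/(2\min\{b+1,3\})}$. In terms of that rate, the classical threshold $n^{1/4}$ is sharp when $b=1$, and $n^{1/6}$ is sharp when $b\ge2$.

**Remark 3.** Suppose that $2s+2t-\tau<d<\min\{4s,2bs,2s+2t\}$. Every Lipschitz moment function satisfying our assumptions then admits efficient inference, by Theorem 3 with $\omega=0$. The hit rate cannot be estimated at the root-$n$ rate, although its first step and its projection obey the same smoothness conditions.

### 3.3 Extensions to moment restrictions and density first steps

Suppose that $\theta_0$ solves a vector of restrictions $\mathbb E[g(z,\theta_0,\gamma_0(x))]=0$, and that each coordinate of $g(\cdot,\theta_0,\cdot)$ satisfies the conditions of Theorem 3. Run Algorithm 1 on each coordinate of $g(\cdot,\theta,\cdot)$, and let $\hat m(\theta)$ and $\hat\Sigma(\theta)$ be the resulting mean and covariance matrix. Theorem 3 and the linearity of the algorithm in $g$ show that $n\,\hat m(\theta_0)^\top\hat\Sigma(\theta_0)^{-1}\hat m(\theta_0)$ is asymptotically chi-squared when the limiting covariance matrix is nonsingular. Inverting this test gives a confidence set, without any continuity of $g$ in $\theta$.

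In the hit rate example of Choi and Yang (2019), the first step is the density $f$ itself. Suppose that $\|f\|_{C^s}\le M$ and that $\theta_0=\mathbb E[g(z,f(x))]$. Replace each observation, with probability $1/2$, by an artificial one with uniform $x$, and let $w$ indicate a genuine observation. Then $\mathbb E[w\mid x]=f/(1+f)$. The parameter corresponds to the moment function $2w\,g(z,\Lambda(u))$, where $\Lambda$ is smooth, has bounded derivatives, and equals $u/(1-u)$ on $[0,M/(1+M)]$. Under Assumption 2 and the conditions of Theorem 3, Algorithm 1 with degree $2D$ gives valid root-$n$ inference for this problem (Appendix A.5). We do not claim efficiency for this randomized version.

## 4 Numerical Illustration

The table evaluates Theorem 1 for three covariates. Each row is governed by a different term of (1.1).

| $(s,t,b)$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho$ | Limiting factor |
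|---|---|---|---|---|---|
| $(1,1,2)$ | $4/7$ | $3/5$ | $8/15$ | $1/2$ | sampling error |
| $(1/2,1,4)$ | $2/5$ | $5/8$ | $12/25$ | $2/5$ | curvature of the projection |
| $(1,1,1)$ | $4/7$ | $2/5$ | $1/2$ | $2/5$ | finite smoothness of the projection |
| $(1,3/5,2)$ | $4/7$ | $3/5$ | $32/65$ | $32/65$ | discontinuity |

In the first row, the best first-step rate is $n^{1/5}$ and $s<3d/8$, yet Theorem 3 gives efficient inference. The last row is an instance of Remark 3.

## 5 Conclusion

We have found the minimax exponent for two-step parameters with discontinuous moment functions, together with an analytical bias correction that is efficient throughout the interior of the root-$n$ region. A smooth projection does not remove the cost of a discontinuity, which is an additional $t/b$ dimensions in the bilinear term.

The results leave open the exact subpolynomial factors, efficiency on the boundary of (3.4), and the rate outside the root-$n$ region when $f$ is unknown and rough. They are also asymptotic. The logarithmic factors in Algorithm 1 were chosen to simplify the proof and would have to be reduced for practical use.

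## Appendix A: Proofs

We take $n$ large throughout. The symbol $\lesssim$ hides a constant, and $\lessapprox$ also hides a fixed power of $\log n$. All constants are uniform over the class under consideration. Put

$$
\kappa_*=\frac1{2s+d},\qquad \alpha=s\kappa_*,\qquad \epsilon=n^{-\alpha},
$$

and note that $d\kappa_*=1-2\alpha$.

### A.1 Proof of Lemma 2

Let $\phi=\varphi$ if $k=0$, and $\phi=\varphi-\varphi_2$ otherwise. With $\delta=\delta_k$,

$$
\nabla^rg_k(z,u)=\delta^{-r}\int g(z,u-\delta v)\,\nabla^r\phi(v)\,dv,
$$

and the same formula holds for $G_k$. The Fourier transform of $\phi$ is smooth and compactly supported. Hence, for each fixed $p$, we have $\int(1+\|v\|)^p\|\nabla^r\phi(v)\|\,dv\le C_p^{r+1}$.

For $k=0$, (3.1) follows from $|g|\le M$. For $k\ge1$, the Fourier transform of $\phi$ vanishes near zero, so $\nabla^r\phi$ annihilates polynomials. Subtracting the Taylor polynomial of $G(x,\cdot)$ at $u$ leaves a remainder of at most $C\|\delta v\|^{b+1}$, which gives the first bound. Subtracting $g(z,u)$ and using (2.1) and Minkowski's inequality gives the second.

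For (3.2), place one derivative on $G$ and the other $r$ on $\phi$, and use (2.2). Finally, bands $0,\dots,k$ sum to $g*\varphi_{\delta_k}$. Since $\varphi$ integrates to one and its higher moments vanish, the same subtractions give the three approximation bounds. ∎

### A.2 Proof of Theorem 1(i)

**Step 1: Expansion around a pilot.** Let $\Pi_j$ be the Lebesgue-orthogonal projection onto piecewise polynomials of degree $\lceil\max\{s,t,\beta\}\rceil$ on the dyadic cubes of side $2^{-j}$. Its kernel $\Pi_j(x,x')$ is $O(2^{jd})$ and vanishes unless $x$ and $x'$ share a cube. For $p\in\{s,t,\beta\}$,

$$
\|\mu-\Pi_j\mu\|_\infty\lesssim\min\{\|\mu\|_\infty,\ 2^{-jp}\|\mu\|_{C^p}\}. \tag{A.1}
$$

Split the sample into folds $0,\dots,4$ of size $n'=\lfloor n/5\rfloor$. Let $j_*$ be the smallest integer with $2^{-j_*}\le n^{-\kappa_*}$. From fold 4, compute the piecewise polynomial least squares estimator $\tilde\gamma$ at level $j_*$. Also compute the projection density estimator $\tilde f$ with bandwidth of order $n^{-1/(2\beta+d)}$, truncated to $[1/M,M]$. Take $\tilde f=f$ if $f$ is known. By Bernstein's inequality, with probability $1-O(1/n)$,

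$$
\|\tilde\gamma-\gamma_0\|_\infty\lessapprox\epsilon,\qquad \epsilon\,\|\tilde f-f\|_\infty\lessapprox n^{-\rho}. \tag{A.2}
$$

The final estimator is truncated to $[-M,M]$, so we may condition on fold 4 and assume (A.2).

Let $e=\gamma_0-\tilde\gamma$ and $\bar r=\min\{3,\lceil b\rceil\}$, so that $\bar r<b+1$. By Lemma 2 and Taylor's theorem, $\theta_0$ differs from

$$
\sum_{k:\,\delta_k\ge\epsilon}\ \sum_{r=0}^{\bar r}\frac1{r!}\int\nabla^rG_k(x,\tilde\gamma(x))[e(x),\dots,e(x)]\,f(x)\,dx
$$

by an amount $\lessapprox\epsilon^{b+1}+\sum_k\delta_k^{b-\bar r}\epsilon^{\bar r+1}\lessapprox\epsilon^{b+1}+\epsilon^4\lesssim n^{-\rho}$. The terms with $r=0$ are estimated by the sample mean of the bounded function $\sum_kg_k(z,\tilde\gamma(x))$ in fold 0.

Now fix $k$, $r\ge1$, and a tensor coordinate, and write $\delta=\delta_k$. It suffices to estimate $\int\mu_0\mu_1\cdots\mu_rf$ with error $\lessapprox n^{-\rho}$. Here $\mu_0(x)=\partial G_k(x,\tilde\gamma(x))$ for a partial derivative $\partial$ of order $r$ in $u$, and $\mu_1,\dots,\mu_r$ are coordinates of $e$.

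**Step 2: Blocks.** Define

$$
\mu_{0,j}(x)=\int\Pi_j(x,x')\,\partial G_k(x',\tilde\gamma(x))\,dx'\quad(j\ge0),\qquad \mu_{i,j}=\Pi_j\mu_i\quad(i\ge1,\ j\ge j_*).
$$

Set these functions to zero for smaller $j$, and let $\Delta_{i,j}=\mu_{i,j}-\mu_{i,j-1}$. Since $\Pi_j\tilde\gamma=\tilde\gamma$ for $j\ge j_*$, the expansion $\prod_i\mu_i=\sum_{j_0,\dots,j_r}\prod_i\Delta_{i,j_i}$ converges absolutely by (A.1).

Group its terms by the first index $i^*$ at which $j_i$ is largest, and sum over $j_{i^*}$. This writes the target as a sum of *blocks*

$$
\int(\mu_{i^*}-\mu_{i^*,J})\prod_{i\ne i^*}\Delta_{i,j_i}\ f,\qquad J=\max\Big\{\max_{i<i^*}j_i,\ \max_{i>i^*}j_i-1\Big\}.
$$

For such a block, set $j_{i^*}=\max\{j_*,\max_{i\ne i^*}j_i\}$. Within this subsection, write $h_i=2^{-j_i}$. After relabeling $1,\dots,r$, we have

$$
h_1\le\dots\le h_r\le n^{-\kappa_*},\qquad h_1\le h_0,\qquad h_{i^*}=h_1 .
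$$

By Lemma 2, (A.1) and (A.2), the absolute value of the block is $\lessapprox S$, where

$$
S=\delta^{1-r}\min\{\delta^b,h_0^t\}\prod_{i=1}^rh_i^s\ \le\ h_1^s .
$$

We discard the blocks with $S<n^{-\rho}$. There are $O((j+1)^r)$ blocks with $h_1=2^{-j}$. Hence the discarded blocks sum to $\lessapprox n^{-\rho}$, and the number of retained blocks is $\lessapprox1$.

**Step 3: Estimation of a retained block.** Let $Y_0(z_l,x)=\partial g_k(z_l,\tilde\gamma(x))$. For $i\ge1$, let $Y_i(z_l,x)$ be the relevant coordinate of $w_l-\tilde\gamma(x_l)$. Their second moments given $x_l$ are $\lesssim V_i^2$, where $V_0=\delta^{1/2-r}$ and $V_i=1$ for $i\ge1$. Using fold $i$, estimate the function $\mu_{i,j}$ and the measure $\mu_if\,dx$ by

$$
\hat\mu_{i,j}(x)=\frac1{n'}\sum_l\frac{\Pi_j(x,x_l)}{\tilde f(x_l)}Y_i(z_l,x),\qquad \hat\nu_i(B)=\frac1{n'}\sum_lY_i(z_l,x_l)\mathbf 1(x_l\in B).
$$

Put $\hat\mu_{i,j}=0$ at the levels where $\mu_{i,j}$ was set to zero. Estimate the block by

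$$
\int\prod_{i\ne i^*}(\hat\mu_{i,j_i}-\hat\mu_{i,j_i-1})\ \big(d\hat\nu_{i^*}-\hat\mu_{i^*,J}\,\tilde f\,dx\big).
$$

The $r+1$ factors are independent. Their means are $\lesssim1$ for $i=0$ and $\lessapprox\epsilon$ for $i\ge1$. The estimator is unbiased if $\tilde f=f$. In general, its bias is $\lessapprox\epsilon\|\tilde f-f\|_\infty\lessapprox n^{-\rho}$.

Write each factor as its mean plus a centered noise. For $i\ne i^*$, the noise has pointwise variance $\lesssim v_i^2$, where we define $v_i^2=V_i^2/(nh_i^d)$ for every $i$. Note that $v_i\ge\epsilon$ for $i\ge1$. For every $i$, including $i^*$, the integral of the noise against a fixed function $\phi$ has variance $\lesssim V_i^2\|\phi\|_2^2/n$. This follows from the Cauchy–Schwarz inequality with weight $|\Pi_j(\cdot,x_l)|$, whose integral is bounded.

Expand the product according to the nonempty set $I$ of factors that contribute their noise. We apply the integral bound to one member of $I$, conditionally on the other folds, and the pointwise bounds to the remaining factors.

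- If $i^*\in I$, use $i^*$. Since $V_{i^*}^2/n=h_1^dv_{i^*}^2$, the second moment is $\lessapprox h_1^d\max\{1,v_0^2\}\prod_{i\ge1}v_i^2$.
- If $i^*\notin I$ and $I\ne\{0\}$, use the smallest positive $i'\in I$. The bound is $n^{-1}\max\{1,v_0^2\}\,\epsilon^{2(i'-1)}\prod_{i>i'}v_i^2$.
- If $I=\{0\}$, the bound is $n^{-1}\delta^{1-2r}\epsilon^{2r}\le n^{-1}$.

The variance of the block estimator is therefore

$$
\lessapprox\ \frac1n+\frac1n\max\{1,v_0^2\}\prod_{i=2}^rv_i^2 . \tag{A.3}
$$

**Step 4: Comparison of exponents.** Write $h_i=n^{-\kappa_i}$ and $\min\{\delta,h_0^\tau\}=n^{-\zeta}$. Then $\zeta\ge\tau\kappa_0$, and every retained block satisfies

$$
s\sum_{i=1}^r\kappa_i+(b+1-r)\zeta\le\rho. \tag{A.4}
$$

To bound (A.3) by $2n^{-2\rho}$, it suffices to prove

$$
d\sum_{i=2}^r\kappa_i\le r-2\rho,\qquad d\Big(\kappa_0+\sum_{i=2}^r\kappa_i\Big)+(2r-1)\zeta\le r+1-2\rho. \tag{A.5}
$$

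Put $\lambda=(2b+1)\rho$, which is at most $b+1$. The inequalities $\rho\le\rho_1,\rho_2,\rho_3$ read

$$
\text{(a) } \rho d\le(4-4\rho)s,\qquad \text{(b) } \rho d\le(b+1-2\rho)s,\qquad \text{(c) } \rho d\le(2-2\rho)s+(2b-\lambda)\tau .
$$

Since $s\kappa_i\ge\alpha$ for $i\ge1$ and $\rho\le(b+1)\alpha$, (A.4) also implies $\zeta\le\alpha$.

By (A.4), (a), and the ordering of the $\kappa_i$, we have $d\sum_{i\ge2}\kappa_i\le4(1-\rho)(r-1)/r$. This proves the first inequality in (A.5) for $r=1,2,3$. We prove the second one case by case.

*Case $r=1$.* If $\kappa_0\le\kappa_*$, then $d\kappa_0+\zeta\le1-\alpha\le2-2\rho$. Otherwise, $(\kappa_0,\zeta)$ lies in the triangle given by $\kappa_0\ge\kappa_*$, $\zeta\ge\tau\kappa_0$ and $s\kappa_0+b\zeta\le\rho$. Two of its vertices have $\kappa_0=\kappa_*$ and have just been treated. The third has $\kappa_0=\rho/(s+t)$ and $\zeta=\tau\kappa_0$, where the claim is (c).

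*Case $r=2$.* Here $b>1$, and $(\kappa_0,\kappa_2,\zeta)$ lies in the bounded polytope

$$
\kappa_0\ge0,\quad \kappa_2\ge\kappa_*,\quad \zeta\ge\tau\kappa_0,\quad s\max\{\kappa_0,\kappa_2\}+s\kappa_2+(b-1)\zeta\le\rho,
$$

on which $\zeta\le\alpha$. It suffices to check the vertices. If $\kappa_2=\kappa_*$, then $s\max\{\kappa_0,\kappa_*\}+b\zeta\le\rho$. The previous case gives $d\kappa_0+\zeta\le2-2\rho$, and adding $d\kappa_*+2\zeta\le1$ proves the claim.

At any other vertex, either $\kappa_0=\zeta=0$, in which case (a) suffices, or $\kappa_0=\kappa_2=\rho/(2s+t-\tau)$ and $\zeta=\tau\kappa_0$. At the latter vertex, the claim is

$$
2\rho d\le(6-4\rho)s+(3b-3-\lambda)\tau. \tag{A.6}
$$

- If $b\ge3$, add (a) and (c), and use $2b\le3b-3$.
- If $2\le b\le3$, add $2/(b-1)$ times (b) and $2(b-2)/(b-1)$ times (c). The right side of (A.6) exceeds the resulting bound by $(3-b)(b+1-\lambda)\tau/(b-1)\ge0$.
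- If $b\le2$, use twice (b). The excess is $(4-2b)s+(3b-3-\lambda)\tau\ge(4-2b)(s-\tau)\ge0$.

*Case $r=3$.* Now (A.4) gives $3\alpha\le\rho$. Since $\kappa_0\le\kappa_1$, the left side is at most $\rho d/s+5\alpha\le4-4\rho+5\rho/3\le4-2\rho$.

Each retained block is thus estimated with root mean squared error $\lessapprox n^{-\rho}$. Summing over blocks, coordinates, orders and bands completes the proof. ∎

### A.3 Proof of Theorem 1(ii)

Fix a smooth, compactly supported density $\bar p$ that equals $1/4$ on $[-1,1]$. In all constructions, $x$ is uniform and $w\in\{-1,1\}$.

If $\rho=1/2$, let $y\sim\bar p$ be independent of $(x,w)$, and compare $\gamma_0\equiv0$ with $\gamma_0\equiv cn^{-1/2}$. The two-point method gives the result. We therefore assume $\rho<\rho'<1/2$.

**Step 1: A bound for mixtures.** Let $\mathbb P_0$ make $x,w,y$ independent, with $\mathbb E w=0$ and with $y$ having a density $p_0$ chosen below. Fix $\chi\in C_c^\infty((0,1)^d)$ with range $[0,1]$. Partition $[0,1]^d$ into cubes $Q$ of side $h$, and let $\chi_Q$ be $\chi$ rescaled to $Q$. Put $\varepsilon=c_0h^s$ for a small constant $c_0$.

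Let $v$ satisfy $\int vp_0=0$ and $|v(y)|\le A\mathbf 1(|y|\le\delta)$, where $A,\varepsilon\le1/4$. Given $(\xi_Q,\lambda_Q)\in[-1,1]^2$, define on $Q$

$$
\frac{d\mathbb P}{d\mathbb P_0}=1+\xi_QU+\lambda_QV,\qquad U=\varepsilon\chi_Q(x)w,\qquad V=\chi_Q(x)v(y).
$$

Then $\gamma_0=\varepsilon\xi_Q\chi_Q$ on $Q$, and $y$ has conditional density $p_0(y)(1+\lambda_Q\chi_Q(x)v(y))$.

Draw the pairs $(\xi_Q,\lambda_Q)$ independently from one of two priors $\pi_0,\pi_1$, each with mean zero. Let the sample size be Poisson with mean $2n$, so that the cubes are independent. In one cube, the mixture likelihood ratios are $\mathcal L_j=\int\prod_i(1+\xi U(z_i)+\lambda V(z_i))\,d\pi_j$.

Put $W=2\varepsilon^2+2A^2\mathbf 1(|y|\le\delta)$. Jensen's inequality and the bound $\log(1+a)\ge a-a^2$ for $|a|\le1/2$ give $\mathcal L_j\ge\prod_ie^{-W(z_i)}$. Hence

$$
H^2:=\mathbb E_0(\sqrt{\mathcal L_0}-\sqrt{\mathcal L_1})^2\le\mathbb E_0\Big[(\mathcal L_0-\mathcal L_1)^2\prod_ie^{W(z_i)}\Big].
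$$

Let $\nu$ be the restriction of $2n\mathbb P_0$ to the cube. The functions $U$, $V$ and $UV$ integrate to zero against $e^Wd\nu$. For $U$ and $UV$ this is by symmetry in $w$, and for $V$ it holds because $W$ is constant on the support of $v$. The Poisson formula $\mathbb E_0\prod_i\phi(z_i)=\exp\int(\phi-1)\,d\nu$ now yields

$$
H^2\le e^{\mathsf c}\sum_{i,j\ge0}\frac{\mathsf a^i\,\mathsf b^j}{i!\,j!}\Big(\int\xi^i\lambda^j\,d(\pi_0-\pi_1)\Big)^2, \tag{A.7}
$$

where

$$
\mathsf a=\int U^2e^Wd\nu\lesssim nh^d\varepsilon^2,\quad \mathsf b=\int V^2e^Wd\nu\lesssim nh^dA^2\delta,\quad \mathsf c=\int(e^W-1)d\nu\lesssim nh^d(\varepsilon^2+A^2\delta).
$$

Each construction below has $nh^d(\varepsilon^2+A^2\delta)\lesssim1$ and $h^{-d}H^2\le1/4$. The two full mixtures are then within total variation distance $1/2$. The Poisson sample contains $n$ observations with probability tending to one, so the distance for samples of size $n$ is at most $1/2+o(1)$.

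In each construction, $\theta_0$ is a constant plus a sum of independent cube contributions of size $O(h^d\varepsilon)$. Its prior variance is thus $O(h^d\varepsilon^2)=O(1/n)$. If the two prior means of $\theta_0$ differ by an amount of larger order than $n^{-\rho'}$, Chebyshev's inequality and the usual reduction to testing prove the theorem.

**Step 2: The case $\rho=\rho_3$.** Take $p_0=\bar p$, $h\asymp n^{-2/(2s+2t+d+\tau)}$ and $\delta=h^\tau$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(u)=u$ on $[-1/2,1/2]$. Let $v(y)=4c_0h^t\phi'(y/\delta)$, so that $A\asymp c_0h^t$. Since $h^t=\delta^b$, the conditional density satisfies both bounds in (2.2).

As $\tau\le s$, we have $\varepsilon\le\delta/2$. Hence, on $Q$,

$$
G(x,\gamma_0(x))=\int_{-\infty}^0\bar p+\frac{\varepsilon\xi_Q\chi_Q}4+c_0h^t\varepsilon\,\xi_Q\lambda_Q\chi_Q^2 .
$$

Let $\xi$ be a symmetric sign, with $\lambda=\xi$ under $\pi_0$ and $\lambda=-\xi$ under $\pi_1$. The prior means of $\theta_0$ differ by order $h^{s+t}\asymp n^{-\rho_3}$.

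The numbers $nh^{d+2s}$ and $nh^{d+2t+\tau}$ have a product of order $h^d$. Each is at least $h^d$, because $nh^{2s+2t}\ge1$ and $\tau\le s$. Both are therefore bounded. The moments in (A.7) differ only when $i$ and $j$ are both odd, so $H^2\lesssim\mathsf a\mathsf b\lesssim c_0^4h^d$. A small $c_0$ completes this case.

**Step 3: The case $\rho=\rho_1$.** Take $v=0$, $A=0$ and $\lambda=0$. Let $p_0$ be a smooth, compactly supported density equal to $1/4+u/8$ on $[-1,1]$, and let $h\asymp n^{-2/(4s+d)}$. Let $\xi=0$ under $\pi_0$, and let $\xi$ be a symmetric sign under $\pi_1$. The prior means differ by order $h^{2s}\asymp n^{-\rho_1}$, while $H^2\lesssim\mathsf a^2\lesssim c_0^4h^d$.

**Step 4: The case $\rho=\rho_2$.** Again take $v=0$, $A=0$ and $\lambda=0$. Let $h\asymp n^{-\kappa}$, where $\kappa>\kappa_*$ and $(b+1)s\kappa<\rho'$. Choose an even, nonnegative, nonzero $\phi\in C_c^\infty(-1,1)$ that vanishes near zero. The density $p_0(u)=\bar p(u)+c_0\varepsilon^b\phi'(u/\varepsilon)$ has bounded $C^b$ norm.

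Under a symmetric prior, the mean of $\theta_0$ is a constant plus $c_0\varepsilon^{b+1}\mathbb E\Phi(\xi)$, where $\Phi(\xi)=\int\phi(\xi\chi(x))\,dx$. The even function $\Phi$ vanishes near zero and has $\Phi(1)>0$, so it is not a polynomial.

For every integer $m$, the Hahn–Banach theorem gives a signed measure on $[-1,1]$ that annihilates the polynomials of degree less than $m$, but not $\Phi$. Symmetrize it, and normalize its positive and negative parts to obtain $\pi_0$ and $\pi_1$. The prior means of $\theta_0$ differ by order $n^{-(b+1)s\kappa}$. Moreover, $H^2\lesssim\mathsf a^m$ with $\mathsf a\lesssim n^{1-\kappa/\kappa_*}$. A sufficiently large fixed $m$ gives $h^{-d}H^2\to0$. ∎

### A.4 Proof of Theorem 3

Put $\eta=\ell/\sqrt L=\ell^{-4}$. We omit the band index from $\delta_k,h_k,h_k',u_{k,r}$ and $T_k$. Write $e=h^s$ and $m'=n_1(h')^d$, and note that $h'\le h$. Call a band *low* if $\delta\ge n^{-1/4}$, and *high* otherwise. There are $O(\ell)$ bands.

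**Step 1: Regularizing the fits.** We may alter the estimator on events whose probability tends to zero uniformly. In particular, we treat the auxiliary samples as independent Poisson processes.

Consider a cube of side $\bar h\in\{h,h'\}$, and let $m=n_1\bar h^d\ge L$. Use a polynomial basis that is orthonormal for the uniform distribution on the cube, and normalize the Gram matrix by $m$. By Bernstein's inequality, except with probability $Ce^{-cm}$, its smallest eigenvalue exceeds $1/(2M)$ and the cube has at most $2Mm$ observations. On exceptional cubes, replace the fit by the true regression function.

On the other cubes, the least squares weights are $O(1/m)$, have bounded absolute sum, and reproduce polynomials. Consider a response with regression function $\mu$ and conditional second moment at most $V^2$. Given the covariates, its fit satisfies

$$
|\text{bias}|\lesssim\min\{\|\mu\|_\infty,\ \bar h^{p}\|\mu\|_{C^p}\}\quad(p\le D+1),\qquad \text{variance}\lesssim V^2/m . \tag{A.8}
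$$

The fits of $w$ are also uniformly bounded.

We alter $u_0,\dots,u_R$ once more. Let $u^\circ$ be the population least squares fit with bandwidth $h$. Apply Bernstein's inequality to the Gram matrix and the moment vector of a cube. Except with probability $Ce^{-c\ell^2}$, this gives $\|u_r-u^\circ\|\le\ell/\sqrt{n_1h^d}\le\eta\delta$ throughout the cube. On cubes where this fails, replace $u_r$ by $u^\circ$.

The $u_r$ remain i.i.d., and they remain independent across cubes. Their common mean $\bar u$ satisfies

$$
\|\bar u-\gamma_0\|_\infty\lesssim e,\qquad \|u_r-\bar u\|_\infty\le2\eta\delta,\qquad \|u_r-u_0\|_\infty\le2\eta\delta. \tag{A.9}
$$

There are $O(n\ell^2)$ cubes across all samples and bands, so the probability of any alteration tends to zero.

**Step 2: The Taylor operator.** Fix $x$. Let $\Psi$ be a possibly random smooth function, independent of $u_0,\dots,u_R$, and let $\|\cdot\|_*$ denote the $L^2$ norm over its randomness. Say that $\Psi$ has *size* $S$ if $\|\nabla^r\Psi(u)\|_*\lesssim S(C/\delta)^r$ for all $r\ge0$ and all $u$ within $2\eta\delta$ of $\bar u$.

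By (A.9), the $r$th term of $T\Psi$ then has norm $\lesssim S(2C\eta)^r$. Thus

$$
\|T\Psi\|_*\lesssim S,\qquad \|T\Psi-\Psi(\bar u)\|_*\lesssim S\eta. \tag{A.10}
$$

For nonrandom $\Psi$, we also have

$$
|T\Psi-\Psi(\bar u)-\nabla\Psi(\bar u)^\top(u_1-\bar u)|\lesssim S\eta^2,\qquad |\mathbb E\,T\Psi-\Psi(\bar u)|\lesssim S(2C\eta)^{R+1}\lesssim Sn^{-2}. \tag{A.11}
$$

The first bound follows by expanding the terms $r=0,1$ around $\bar u$. The second holds because $\mathbb E[T\Psi\mid u_0]$ is the Taylor polynomial of $\Psi$ at $u_0$, evaluated at $\bar u$.

**Step 3: Consequences of (3.4).** There is $c>0$ such that all low bands satisfy

$$
\delta^{b-1}e\min\{e,\delta\}+(h')^s\min\{\delta^b,(h')^t\}\le n^{-1/2-c}, \tag{A.12}
$$

$$
\delta^{-1/2}e+\delta^{b-1}e+(h')^t\le n^{-c}, \tag{A.13}
$$

and all high bands satisfy

$$
\delta^b\min\{e,\delta\}\le n^{-1/2-c}. \tag{A.14}
$$

To verify this, note that each of the four numbers

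$$
E_1=n^{-2s/d},\quad E_2=\epsilon^{b+1},\quad E_3=n^{-(s+t)/(d+\omega\tau)},\quad E_4=n^{-b/4-s/(2d)}
$$

is polynomially smaller than $n^{-1/2}$. For the first three, this is (3.4). For the fourth, use $b/4+s/(2d)\ge\sqrt{bs/(2d)}>1/2$.

Up to logarithmic factors, $e=(n\delta^2)^{-s/d}$ and $h'=(n\delta^\omega)^{-1/d}$. Each expression in the following table is then a power of $\delta$, so it is largest at an endpoint of its range. We write $\delta_*=n^{-\tau/(d+\omega\tau)}$, and empty ranges are ignored.

| Expression | Range of $\delta$ | Bounds at the endpoints |
|---|---|---|
| $\delta^{b-1}e^2$ | $[\epsilon,1]$ | $E_2,\ E_1$ |
| $\delta^be$ | between $\epsilon$ and $n^{-1/4}$, in either order | $E_2,\ E_4$ |
| $\delta^{b+1}$ | $[0,\epsilon]$ | $0,\ E_2$ |
| $(h')^{s+t}$ | $[\delta_*,1]$ | $E_3,\ E_3$ |
| $\delta^b(h')^s$ | $[n^{-1/4},\delta_*]$ | $E_4,\ E_3$ |

This proves (A.12) and (A.14). Up to logarithmic factors, the first two terms of (A.13) equal $n^{-s/d}$ at $\delta=1$. At $\delta=n^{-1/4}$, they equal $n^{1/8-s/(2d)}$ and $n^{1/4}E_4$. These are all negative powers of $n$. Finally, $h'\lessapprox n^{-1/(2d)}$ in low bands, which completes (A.13).

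**Step 4: The mean of $\widehat\Psi$.** With the auxiliary samples held fixed,

$$
\mathbb E[\Psi_k(z,u)\mid x]=G_k(x,\gamma_0)+A_k(u)+B_k(u).
$$

For high bands, $A_k(u)=G_k(x,u)-G_k(x,\gamma_0)$ and $B_k=0$. For low bands,

$$
\begin{aligned}
A_k(u)&=G_k(x,u)+\nabla G_k(x,u)^\top(\gamma_0-u)-G_k(x,\gamma_0),\\
B_k(u)&=\big(\hat a_k(x,u)-\nabla G_k(x,u)\big)^\top(\gamma_0-\hat\gamma_k).
\end{aligned}
$$

Consider $A_k$ first. Lemma 2 and (A.9) give the following bounds.

- In a low band, $A_k$ has size $\delta^b(\delta+e)$. Also, $|A_k(\bar u)|\lesssim\delta^{b-1}e\min\{e,\delta\}$ and $\|\nabla A_k(\bar u)\|\lesssim\delta^{b-1}e$.
- In a high band, $A_k$ has size $\delta^{b+1}$. Also, $|A_k(\bar u)|\lesssim\delta^b\min\{e,\delta\}$ and $\|\nabla A_k(\bar u)\|\lesssim\delta^b$.

By Step 3, in both cases the size is $\lesssim\delta$, the value is $\lesssim n^{-1/2-c}$, and the gradient is $\lesssim n^{-c}$. Therefore, (A.11) gives

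$$
|\mathbb E\,TA_k|\lesssim n^{-1/2-c},\qquad |TA_k-A_k(\bar u)|\lesssim\delta\eta^2 .
$$

The values of $TA_k$ on different cubes of side $h$ are independent, and each cube has probability at most $Mh^d$. Hence $\int TA_k\,f$ has mean $O(n^{-1/2-c})$ and standard deviation

$$
\lesssim h^{d/2}\delta\eta^2\lesssim\sqrt{L/n_1}\,\eta^2=n^{-1/2}\ell^{-2}.
$$

Next, write $TB_k=U^\top V$, where $U=T(\hat a_k-\nabla G_k)$ and $V=\gamma_0-\hat\gamma_k$. Condition on samples $0,\dots,R$ and on the covariates of the last two auxiliary samples. Then $U$ and $V$ are independent of each other and across cubes of side $h'$.

The derivative $\nabla^r\hat a_k$ is the fit of $\nabla^{r+1}g_k$. By Lemma 2 and (A.8), the conditional mean of $\hat a_k-\nabla G_k$ has size $\min\{\delta^b,(h')^t\}$, and its centered part has size $(m'\delta^\omega)^{-1/2}$. Applying (A.10) to each part gives the conditional bounds

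$$
\|\mathbb EU\|\lesssim\min\{\delta^b,(h')^t\},\quad \operatorname{Var}U\lesssim\frac1{m'\delta^\omega}\le\frac1L,\quad \|\mathbb EV\|\lesssim(h')^s,\quad \operatorname{Var}V\lesssim\frac1{m'}, \tag{A.15}
$$

where $\operatorname{Var}$ denotes the trace of the covariance matrix. By (A.12), $\int TB_k\,f$ has conditional mean $O(n^{-1/2-c})$. By (A.13), its conditional variance is

$$
\lesssim(h')^d\Big[\frac{L^{-1}+(h')^{2t}}{m'}+\frac{e^2}{m'\delta^\omega}\Big]\lesssim\frac1{n_1L}=n^{-1}\ell^{-8}.
$$

The bands beyond $K$ contribute $O(\delta_K^{b+1})\lessapprox n^{-(b+1)/2}$ to $\theta_0$. Summing over bands with the triangle inequality, we obtain

$$
\mathbb E\Big|\int\widehat\Psi\,d\mathbb P-\theta_0\Big|\lesssim n^{-1/2}\ell^{-1}. \tag{A.16}
$$

**Step 5: Convergence of $\widehat\Psi$.** Let $\|\cdot\|_2$ average over both $z$ and the auxiliary samples. Put

$$
\Psi_k^0(z)=g_k(z,\gamma_0)+\nabla G_k(x,\gamma_0)^\top(w-\gamma_0).
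$$

By Lemma 2, $\|\sum_{k\le K}\Psi_k^0-\theta_0-\psi\|_2\lesssim n^{-c}$. In a high band, (3.1) and (A.10) give $\|T\Psi_k\|_2+\|\Psi_k^0\|_2\lesssim\delta^{1/2}+\delta^b\lesssim n^{-c}$. In a low band, we treat the three terms of $\Psi_k$ separately.

- The function $g_k$ has size $\delta^{1/2}$. By (A.10), (3.1) and (A.9), $\|Tg_k-g_k(z,\gamma_0)\|_2\lesssim\eta+\delta^{-1/2}e$.
- The second term has size $\delta^{-\omega/2}((m')^{-1/2}+e+\delta)\lesssim1$. Its value at $\bar u$ has norm $\lesssim L^{-1/2}+\delta^{-1/2}e$. By (A.10) and (A.13), its image under $T$ has norm $\lesssim\eta$.
- For the third term, $T\hat a_k=U+T\nabla G_k$, and $\|T\nabla G_k-\nabla G_k(x,\gamma_0)\|\lesssim\eta+\delta^{b-1}e$. By (A.15) and (A.13), $\|U\|_2+\|V\|_2\lesssim L^{-1/2}$. Since $w-\hat\gamma_k$ and $\nabla G_k$ are bounded, the image of this term is within $O(\eta)$ of $\nabla G_k(x,\gamma_0)^\top(w-\gamma_0)$.

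Thus $\|T\Psi_k-\Psi_k^0\|_2\lesssim\eta$ for every band, and

$$
\|\widehat\Psi-\theta_0-\psi\|_2\lesssim\ell^{-3}. \tag{A.17}
$$

**Step 6: Conclusion.** Let $\mathbb P_N$ be the empirical measure of the main sample, which is independent of $\widehat\Psi$. Since $\mathbb P\psi=0$,

$$
\hat\theta_n-\theta_0=\mathbb P_N\psi+(\mathbb P_N-\mathbb P)(\widehat\Psi-\theta_0-\psi)+(\mathbb P\widehat\Psi-\theta_0).
$$

The last two terms are $o_{\mathbb P}(n^{-1/2})$, by (A.17) and (A.16). As $\psi$ is bounded and $N/n\to1$, the first term differs from $n^{-1}\sum_{i\le n}\psi(z_i)$ by $o_{\mathbb P}(n^{-1/2})$.

Moreover, (A.17) implies $\mathbb P_N(\widehat\Psi-\theta_0-\psi)^2=o_{\mathbb P}(1)$, which gives $\hat\sigma_n^2=\sigma^2+o_{\mathbb P}(1)$. All these bounds are uniform over $\mathcal P$. Uniform asymptotic normality follows from the Berry–Esseen theorem. ∎

### A.5 Proof for density first steps

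Let $\pi=f/(1+f)$, which has bounded $C^s$ norm. The new covariate density is $(1+f)/2$, and the new projection is $2\pi(x)G(x,\Lambda(u))$. Assumptions 1 and 2 hold, with a larger constant, except possibly for the second bound in (2.2).

In Appendix A.4, that bound enters only through $\|\mathbb EU\|$ in (A.15). On each cube, approximate $\pi$ and the derivatives of the bands of $G(x,\Lambda(u))$ separately by polynomials of degree $D$ in $x$. A fit of degree $2D$ reproduces their products. Hence

$$
\|\mathbb EU\|\lesssim\min\{\delta^b,(h')^t\}+\delta^b(h')^s .
$$

The additional term is $O(n^{-c})$, so the variance bounds and Step 5 are unchanged. It adds at most $C\delta^be^2\le C\delta^{b-1}e\min\{e,\delta\}$ to the mean of $TB_k$, and this is covered by (A.12). The conclusions of Theorem 3 therefore hold for the randomized data. ∎
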